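\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{thm}{section}

\begin{document}
\title{Time Versus Communication Rounds\\ in Coarse Grained Parallel Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boxer gave an algorithm that selects from $n$ uniformly distributed keys on $p$ processors in expected $\Theta(n/p)$ time, when $n\ge p^w$ for a fixed $w>2$. We study comparison-based selection from arbitrary keys. On a fully connected machine with $n\ge p^w$, $w>1$, we obtain deterministic worst case time $\Theta(n/p)$ with $\log^*p+O(1)$ communication rounds. We prove that every deterministic algorithm with this running time needs $\log^*p-O(1)$ rounds, which answers a question of Nowicki. For $n\ge p^3$, we determine the optimal deterministic time on this machine, to within a constant factor, for every number $r\ge2$ of rounds. On any connected network with $w>2$, we give a randomized algorithm with expected time $\Theta(n/p)$ that in the worst case uses $O(\frac np\log\log p)$ time and $O(\log p/\log\log p)$ rounds. On a linear array, this worst case time is optimal, and it cannot be attained with asymptotically fewer rounds.
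\end{abstract}

\section{Introduction}
The Selection Problem asks for the $k^{th}$ smallest of $n$ keys. Boxer~\cite{Boxer} considers it on a coarse grained multicomputer with $p$ processors and an arbitrary network, where $n\ge p^w$ for some $w>2$. His main theorem gives expected time $\Theta(n/p)$ for keys distributed uniformly over an interval. Its worst case is that of a fallback, such as the algorithm of Saukas and Song~\cite{SS99}, which takes $O(\frac np\log p)$ time and $O(\log p)$ communication rounds.

What is known for arbitrary keys depends on the network. On a fully connected machine, optimal time $\Theta(n/p)$ was obtained deterministically with $O(\min\{\log p,\log\log n\})$ rounds in~\cite{FIM}, with $O(\log\log p)$ rounds by Tiskin~\cite{Tiskin}, and with $O(\log^*n)$ rounds by Nowicki~\cite{Nowicki}. With randomization, $O(1)$ rounds suffice~\cite{GS}. Nowicki notes that no superconstant lower bound is known, and asks whether $O(1)$ rounds suffice deterministically. On networks of low expansion, Plaxton~\cite{Plaxton} showed that deterministic selection takes $\Omega(\frac np\log\log p)$ time.

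In the current paper, we find how time and rounds trade against each other in both settings. All results concern comparison-based algorithms and arbitrary keys.
\begin{itemize}
\item On a fully connected machine with $n\ge p^3$, the optimal deterministic time with $r\ge2$ rounds is
\[ \Theta\Big(\frac np\,\log^{(r-1)}p\Big), \]
where the iterated logarithm is truncated below at $1$ and the constants do not depend on $r$ (Theorem~\ref{exact}). Thus two rounds cost $\Theta(\frac np\log p)$, three rounds cost $\Theta(\frac np\log\log p)$, and so on.
\item On a fully connected machine with $n\ge p^w$ for a fixed $w>1$, the number of rounds necessary and sufficient for deterministic time $\Theta(n/p)$ is $\log^*p\pm O(1)$ (Corollary~\ref{logstar}). So Nowicki's question has a negative answer.
\item On any connected network with $n\ge p^w$, $w>2$, a randomized algorithm has expected time $\Theta(n/p)$ on every input, worst case time $O(\frac np\log\log p)$, and worst case $O(\log p/\log\log p)$ rounds (Theorem~\ref{expected}). This strengthens Boxer's theorem in its own setting. The two time bounds come from known techniques~\cite{FR,PlaxtonThesis}. Our contribution here is the bound on rounds, with a matching lower bound for the linear array (Theorem~\ref{array}).
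\end{itemize}
The closest earlier lower bounds we know are Plaxton's, which does not concern rounds, and Chan's $\Omega(n\log^*(n/s))$ time bound for deterministic multipass streaming selection with $s$ cells of space~\cite{Chan}. The new difficulty on a fully connected machine is that a key may be copied to many processors, each of which then works on it adaptively.

\section{Preliminaries}
\subsection{Model of computation}
A $CGM(n,p)$~\cite{DFR96} has processors $P_1,\ldots,P_p$, where $n\ge p\ge2$, each with $\Omega(n/p)$ words of memory. The input is a set $A$ of $n$ keys. Each processor starts with at most $m$ of them, where $m=\Theta(n/p)$, and knows $n,p,m$ and $k$. Ties are broken by position in the input, so keys are distinct.

Algorithms are {\em comparison-based}: a key occupies one word and can only be copied, sent, or compared with another key in the same processor. Other data, such as counts and indices, can be manipulated freely. An input may therefore be regarded as a total order on $n$ labels.

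An algorithm with $r$ {\em rounds} consists of $r+1$ {\em phases} of local computation, with round $i$ between phases $i$ and $i+1$. At the end of a phase, each processor specifies its messages and their destinations, and the round delivers them. Each processor is the source or destination of $O(n/p)$ words per round. A processor that only relays a message does not inspect it.

The running time is the total duration of all phases and rounds. A comparison takes one unit of time. In one unit, a link carries at most one word and a processor receives at most one word. We call the machine {\em fully connected} if a round in which each processor sends and receives at most $h$ words takes $O(h)$ time. This is the usual convention for bulk-synchronous algorithms.

Our algorithms leave the selected key in every processor. Our lower bounds assume only that $P_1$ outputs it.

\subsection{Terminology and notation}
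We write $\#X$ for the size of a set $X$. The {\em median} of $X$ is its member of rank $\lceil\#X/2\rceil$. A set of keys is {\em consecutive} if their ranks form an interval of integers. A processor {\em holds} a key if it started with that key or has received it at any earlier time.

Logarithms are to base $2$. Let
\[ \lambda_0=p,\qquad \lambda_{i+1}=\max\{1,\log\lambda_i\}. \]
Thus $\lambda_i$ is the truncated $\log^{(i)}p$, and $\log^*p$ is the least $i$ with $\lambda_i=1$. Under a hypothesis $n\ge p^w$, implied constants may depend on $w$.

\subsection{Sequential operations}
To {\em block-sort} a set of keys with block size $B$ is to divide it into its $B$ smallest members, its $B$ next smallest, and so on. The last block may be smaller. Splitting recursively at the middle block boundary by linear time selection gives the following.

\begin{thm}\label{blocks}{\rm\cite{Blum}}
Selection from $\ell$ keys takes $O(\ell)$ sequential time, and block-sorting them with block size $B\le\ell$ takes $O(\ell\log(2\ell/B))$ time. $\Box$
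\end{thm}

\subsection{Data movement operations}
\begin{thm}\label{gather}{\rm\cite{BM04}}
On a $CGM(n,p)$ with $n\ge p^2$ and any connected network, $N=O(n/p)$ words can be gathered to one processor in $O(N+p)$ time, and $O(1)$ words can be broadcast in $O(p)$ time. $\Box$
\end{thm}

Each of these operations is one round.

\begin{thm}\label{sort}{\rm\cite{Goodrich}}
On a fully connected machine, $N\ge p$ keys distributed $\Theta(N/p)$ per processor can be sorted deterministically with $O(\frac Np\log N)$ local computation time and $O(\log N/\log(1+N/p))$ rounds, each moving $O(N/p)$ words per processor. $\Box$
\end{thm}

On a fully connected machine with $n\ge p^w$, $w>1$, we can broadcast a word, or compute the prefix sums of one integer per processor, in $O(1)$ rounds and $O(n/p)$ time. It suffices to use a tree of processors with fan-out $\lceil n/p\rceil$, since such a tree has bounded depth.

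\section{Analysis of deterministic algorithms}
In this section, the algorithm is deterministic and $k=\lceil n/2\rceil$. Finding the median takes at least $n-1$ comparisons, so the running time is always $\Omega(n/p)$.

\subsection{The halving rule}
We use a standard adversary for comparisons; see~\cite{BGLY,BCR}. Each key is represented by an open interval, initially $(0,1)$. To {\em halve} an interval is to replace it by its open left half or its open right half. Any two intervals obtained in this way are disjoint or nested, so they can be made disjoint by halving each at most once. Likewise, one halving makes an interval avoid a given point.

When two distinct keys are compared, the adversary makes their intervals disjoint in this way and reports the left one as smaller. Intervals only shrink. Hence any choice of distinct points, one in each current interval, gives an order consistent with all answers so far. Two keys with the same interval have not been compared with each other.

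\begin{lem}\label{crowd}
Let $Y$ be a set of at least $N/2$ keys whose intervals have been halved at most $2DN$ times in total. Then at least $2^{-8D-3}N$ members of $Y$ have the same interval, and this interval has length at least $2^{-8D}$.
\end{lem}

\begin{proof}
Fewer than $N/4$ of the intervals have been halved more than $8D$ times. The other members of $Y$ number more than $N/4$, and there are fewer than $2^{8D+1}$ possibilities for their intervals.
\end{proof}

\subsection{A lower bound for every network}
Fix an algorithm with $r$ rounds. Let $L$ be such that, on every input, each processor holds at most $L$ keys and makes at most $L$ comparisons over the whole execution. Note $pL\ge n$.

For a given input, we call a nonempty set $Z\subseteq A$ {\em unexplored after phase $i$} if
\begin{itemize}
\item $Z$ is consecutive, and its median is the median of $A$; and
\item no two distinct members of $Z$ are compared in phases $1,\ldots,i$.
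\end{itemize}
Suppose we rearrange the members of such a set among their ranks. Then no comparison in phases $1,\ldots,i$ changes its outcome, so $Z$ remains unexplored, and each processor begins phase $i+1$ in the same state as before. We put
\[ D(Z)=pL/\#Z\ge1. \]
A member of $Z$ has at most $D(Z)$ holders on average. Hence, at any time,
\begin{equation}\label{markov}
\mbox{more than half of the members of $Z$ have at most $2D(Z)$ holders.}
\end{equation}

The next lemma shows that the median can be moved without a small group of processors noticing.

\begin{lem}\label{center}
Let $Z$ be unexplored after phase $i$. Let $R$ be a set of at most $p/(2D(Z))$ processors, and let $H$ be the set of members of $Z$ that they hold at the start of phase $i+1$. For any $x\in H$, we can rearrange $Z$ so that $x$ is the median of $A$, while $H$ is consecutive and keeps its internal order. The processors of $R$ then execute phase $i+1$, and choose their messages, exactly as before.
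\end{lem}

\begin{proof}
Let $N=\#Z$. We have $\#H\le L\cdot\#R\le N/2$. If $x$ has rank $j$ in $H$, then
\[ 0\le\lceil N/2\rceil-j\le N/2\le\#(Z\setminus H). \]
Place $\lceil N/2\rceil-j$ members of $Z\setminus H$ below $H$ and the others above $H$. Now $x$ is the median of $Z$, hence of $A$. The relative order of all keys held by processors of $R$ is unchanged.
\end{proof}

\begin{lem}\label{step}
Let $Z$ be unexplored after phase $i$, and suppose $D=D(Z)$ satisfies $8D^2\le p$. Let $d\le2D$ be a positive integer such that at least half of the members of $Z$ have at most $d$ holders at the start of phase $i+1$. Then, for some input, there is a set $Z'$ unexplored after phase $i+1$ with
\[ D(Z')\le D\,2^{8D+3}(4D)^d. \]
\end{lem}

\begin{proof}
Let $N=\#Z$, and let $Y$ consist of the members of $Z$ with at most $d$ holders. Proceed as follows.
\begin{itemize}
\item Run phase $i+1$ on $P_1,\ldots,P_p$ in turn. Answer comparisons within $Z$ by the halving rule, starting from fresh intervals, and answer the others according to the current input. The answers always agree with some rearrangement of $Z$, so at most $pL=DN$ comparisons occur. By Lemma~\ref{crowd}, there is $W\subseteq Y$ with $\#W\ge2^{-8D-3}N$ whose members have the same interval.
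\item Choose a set $R$ of $u=\lfloor p/(2D)\rfloor$ processors uniformly at random. Since
\[ u-d+1\ge\frac p{2D}-2D\ge\frac p{4D}, \]
any given set of at most $d$ processors lies in $R$ with probability at least $(4D)^{-d}$. So we can fix $R$ such that
\[ Z'=\{x\in W \mid \mbox{every holder of $x$ is in $R$}\} \]
has at least $(4D)^{-d}\,\#W$ members.
\item Order $Z$ by choosing distinct points in the intervals. The members of $Z'$ have the same interval, so we can make $Z'$ consecutive. On this input, phase $i+1$ runs as in the first step. Now apply Lemma~\ref{center} to $R$, with $x$ the median of $Z'$.
\end{itemize}
In the resulting input, $Z'$ is consecutive and its median is that of $A$. Members of $Z'$ are not compared with each other in phases $1,\ldots,i$, because $Z'\subseteq Z$. In phase $i+1$, the processors of $R$ act as in the first step, so they do not compare two members of $Z'$. The other processors may act differently, but they hold no member of $Z'$.
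\end{proof}

\begin{lem}\label{last}
If for some input a set $Z$ is unexplored after phase $r-1$ and $8D(Z)^2\le p$, then the algorithm is incorrect.
\end{lem}

\begin{proof}
Let $D=D(Z)$. On this input, $P_1$ finishes holding at most $L=D\cdot\#Z/p\le\#Z/8$ keys. By~(\ref{markov}), there is $x\in Z$ that $P_1$ never holds and whose set $R$ of holders at the start of phase $r$ satisfies $\#R\le2D\le p/(2D)$. Use Lemma~\ref{center} to make $x$ the median. In round $r$, the processors of $R$ still do not send $x$ to $P_1$, and no other processor can. This is the last round, so $P_1$ cannot output $x$.
\end{proof}

\begin{thm}\label{lower}
Let $r\ge2$. On a $CGM(n,p)$ with any network, including a fully connected one, a deterministic comparison-based algorithm that finds the median in $r$ rounds has worst case time $\Omega(\frac np\lambda_{r-1})$. The implied constant does not depend on $r$.
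\end{thm}

\begin{proof}
If the worst case time is $T$, we may take $L=m+T=O(T)$. Let $t=pL/n\ge1$. It suffices to show $36t>\lambda_{r-1}$. Suppose not. Then $\lambda_{r-1}>1$, so $\lambda_{j-1}=2^{\lambda_j}$ for $1\le j\le r-1$.

For $i=1,\ldots,r-1$, we construct an input and a set $Z_i$ unexplored after phase $i$ such that $D_i=D(Z_i)$ satisfies
\begin{equation}\label{tower}
64D_i^2\le\lambda_{r-1-i}\le p.
\end{equation}
\begin{itemize}
\item The set $A$ is unexplored after phase $0$. We have $D(A)=t$ and $8t^2\le2^{36t}\le\lambda_{r-2}\le p$. Each key initially has one holder, so Lemma~\ref{step} with $d=1$ gives $D_1\le32t^22^{8t}\le2^{15t}$. Hence $64D_1^2\le2^{36t}\le\lambda_{r-2}$.
\item Suppose~(\ref{tower}) holds for some $i<r-1$. By~(\ref{markov}), Lemma~\ref{step} applies with $d=\lfloor2D_i\rfloor$. It gives
\[ \log D_{i+1}\le\log D_i+8D_i+3+2D_i(2+\log D_i)\le18D_i^2. \]
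Hence $\log(64D_{i+1}^2)\le42D_i^2\le\lambda_{r-1-i}$, which yields~(\ref{tower}) for $i+1$.
\end{itemize}
By Lemma~\ref{last} applied to $Z_{r-1}$, the algorithm is incorrect, a contradiction.
\end{proof}

\subsection{A lower bound for the linear array}
The following is the case of Plaxton's theorem for a one-dimensional mesh.

\begin{thm}\label{plaxton}{\rm\cite{Plaxton}}
On a linear array of $p$ processors with $n/p$ keys apiece, a deterministic comparison-based algorithm for the median takes $\Omega(\frac np\log\log p)$ time in the worst case. $\Box$
\end{thm}

We prove a bound that takes rounds into account. Like Plaxton's, our adversary uses nested groups of processors from which few keys can escape.

\begin{thm}\label{array}
Let $r\ge1$. On a linear array of $p$ processors with $n/p$ keys apiece, a deterministic comparison-based algorithm that finds the median in $r$ rounds has worst case time $\Omega(\frac np\cdot\frac{\log p}r)$.
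\end{thm}

\begin{proof}
Let $m=n/p$, and let $t$ be the least positive integer such that the worst case time is at most $tm$. Each processor makes at most $tm$ comparisons, and at most $tm$ keys cross any link. Let $s=2^{8t+3}$ and $h=r+1$. We will derive a contradiction from $(2s)^h\le p/2$. It then follows that $(r+1)(8t+4)>\log p-1$, which proves the assertion.

A {\em region} of height $j$ is an interval of $(2s)^j$ processors. If $j\ge1$, its left half is its {\em front}, and its right half is divided into $s$ regions of height $j-1$, its {\em children}. Fix a region $G_0$ of height $h$; we consider only $G_0$ and its descendants. Let $A(G)$ be the set of keys that start in $G$.

The adversary makes each set $A(G)$ consecutive. If $G$ has height $0$, its keys are ordered by label. Otherwise, the order within $A(G)$ is described as follows. The $j^{th}$ child is represented by the point $(j-\frac12)/s$, and each key of the front is represented by an interval, initially $(0,1)$. A comparison of two keys of $A(G_0)$ is answered in the smallest region $G$ with both keys in $A(G)$, using the halving rule on their representatives when $G$ has positive height. Each key outside $A(G_0)$ will be placed below or above $A(G_0)$ before it is first compared, and such keys on the same side are ordered by label.

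After phase $i$, for $0\le i\le h$, we will have a region $G_i$ of height $h-i$, with $a_i=\#A(G_i)$; a set $F_i$ of processors disjoint from $G_i$; and a set $W_i$ of at least $a_i$ keys outside $A(G_i)$. They satisfy the following.
\begin{enumerate}
\item[(a)] Each key of $W_i$ can still be placed on either side of $A(G_i)$, independently of the others.
\item[(b)] Every other key outside $A(G_i)$ is committed to one side of $A(G_i)$, and exactly $k-a_i$ of these keys are below it.
\item[(c)] Through the start of phase $i+1$, if there is one, all holders of keys of $W_i$ lie in $F_i$.
\end{enumerate}
For $i=0$, note $a_0\le\lfloor n/2\rfloor$. Let $F_0$ be the set of processors outside $G_0$. Place $k-a_0$ of their keys below $A(G_0)$, and let $W_0$ consist of their other $n-k\ge a_0$ keys.

For $i<h$, we handle phase $i+1$ as follows.
\begin{itemize}
\item Run the phase on the processors outside $F_i$. By~(c), they compare no key of $W_i$, so~(a) remains true.
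\item Let $F_{i+1}$ be the front of $G_i$, and let $N=a_i/2\ge sm\ge4tm$ be the number of keys that start there. The processors of $F_{i+1}$ have finished the phase, so their next messages are determined. Let $Y$ consist of those of the $N$ keys that have not been sent out of $F_{i+1}$ and will not be sent out by these messages. At most two links leave $F_{i+1}$, so $\#Y\ge N-2tm\ge N/2$.
\item Keys of $Y$ have been compared only in $F_{i+1}$, so their intervals have been halved at most $2tN$ times in total. By Lemma~\ref{crowd}, there is $W_{i+1}\subseteq Y$ with at least $N/s$ members, all having the same interval, of length greater than $1/s$. This interval contains the point of some child $G_{i+1}$ of $G_i$, and $a_{i+1}=N/s$. Further halvings can put any key of $W_{i+1}$ on either side of that point. This gives~(a) and~(c) for $i+1$.
\item Halve the intervals of the other keys of the front, where necessary, so that they avoid that point. Every key of $A(G_i)$ outside $A(G_{i+1})\cup W_{i+1}$ is now committed to a side of $A(G_{i+1})$. Suppose $b$ of them are below it. Then $0\le a_i-a_{i+1}-b\le\#W_i$. Commit $a_i-a_{i+1}-b$ keys of $W_i$ to lie below $A(G_i)$, and the rest to lie above. The number of keys committed below $A(G_{i+1})$ is now
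\[ (k-a_i)+(a_i-a_{i+1}-b)+b=k-a_{i+1}, \]
which gives~(b).
\item Run the phase on the processors of $F_i$. They hold no key of $W_{i+1}$, so (a), (b) and (c) remain true for $i+1$.
\end{itemize}
The algorithm stops after phase $h$. If we place all of $W_h$ above $A(G_h)$, the largest key of $A(G_h)$ is the median. If we instead place one key of $W_h$ below $A(G_h)$, it is not. Both inputs produce the same execution, so the algorithm is wrong on one of them.
\end{proof}

\section{Worst-case optimal selection algorithms}
In this section, the machine is fully connected. We use ordered blocks as in regular sampling~\cite{Tiskin}, and we let the number of blocks grow as a tower, following Nowicki~\cite{Nowicki}. Nowicki's algorithm spends several rounds on each level of the tower, in order to find splitters, rank them, and rebalance the keys. To match Theorem~\ref{lower}, we can spend only one. We therefore deal the blocks among the processors, much as in the transposition step of columnsort~\cite{Leighton}, after which each processor can decide alone which keys to discard.

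\subsection{Useful formulas for dealing}
Let $V$ be a set of processors, and let $\overline f$ denote the mean of a function $f$ on $V$. A {\em pattern} of {\em degree} $Q$ and {\em error} $\theta$ is a list $g_1,\ldots,g_Q$ of permutations of $V$ such that, for every $f:V\to[0,1]$,
\begin{equation}\label{pattern}
\frac1{\#V}\sum_{v\in V}\Big|\frac1Q\sum_{j=1}^Qf(g_j^{-1}v)-\overline f\,\Big|\le\theta.
\end{equation}
The cyclic shifts of $p$ processors form a pattern of degree $p$ and error $0$. For smaller degree we use a standard expander~\cite{AGHP,RVW}.

\begin{lem}\label{expander}
For a prime $q$, the translations of $V=\mathbb F_q^d$ by the vectors $(b,ba,\ldots,ba^{d-1})$, for $(a,b)\in\mathbb F_q^2$, form a pattern of degree $q^2$ and error $d/q$.
\end{lem}

\begin{proof}
The characters $v\mapsto\exp(2\pi\mathrm i\,z\cdot v/q)$, $z\in V$, form an orthogonal basis of eigenvectors for the operator that averages over these translations. Averaging first over $b$ shows that the eigenvalue for $z\ne0$ is the fraction of $a$ with $z_1+z_2a+\cdots+z_da^{d-1}=0$. This is less than $d/q$. So the root mean square of the terms in~(\ref{pattern}) is at most $d/q$, and hence so is their mean.
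\end{proof}

Suppose each processor of $V$ has $\ell$ keys under consideration. Suppose $Q$ divides $B$ and $4B$ divides $\ell$. In the operation $Deal(B)$, each processor $v$ does the following.
\begin{enumerate}
\item Block-sort its keys with block size $B$.
\item Divide each block arbitrarily into $Q$ equal parts, and send the $j^{th}$ part to $g_jv$.
\item Of the $\ell$ keys received, discard the $\ell/2-2B$ smallest and the $\ell/2-2B$ largest.
\end{enumerate}
This uses one round and leaves $4B$ keys per processor. By Theorem~\ref{blocks}, it takes $O(\ell\log(\ell/B))$ time.

If $X$ is the set of all keys under consideration, the {\em excess} of a key $y$, not necessarily in $X$, is
\[ \frac{\#\{x\in X\mid x\le y\}-\#X/2}{\#V}. \]
When $\#X$ is even, the median is the only member of $X$ with excess $0$.

\begin{lem}\label{deal}
If $y$ has excess $e$ before $Deal(B)$ and $e'$ after it, then
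\[ \min\{e,B\}-\theta\ell\;\le\;e'\;\le\;\max\{e,-B\}+\theta\ell. \]
\end{lem}

\begin{proof}
Call a key small if it is at most $y$. Let $f(v)$ be the number of small keys in $v$ before the operation, so $\overline f=e+\ell/2$. At most one block of $v$ contains both small and other keys. Hence the number of small keys that $v$ sends along $g_j$ is within $B/Q$ of $f(v)/Q$.

Let $\ell/2+h(v)$ be the number of small keys that $v$ receives. Then $\overline h=e$, and
\[ |h(v)-e|\le B+\eta(v),\quad\mbox{where }\eta(v)=\Big|\frac1Q\sum_jf(g_j^{-1}v)-\overline f\,\Big|. \]
By~(\ref{pattern}), $\overline\eta\le\theta\ell$. After discarding, $v$ has $2B+h'(v)$ small keys, where $h'(v)$ is the point of $[-2B,2B]$ nearest to $h(v)$. So $e'=\overline{h'}$. We have
\[ h'(v)\ge h(v)-\max\{0,h(v)-2B\}\ge h(v)-\max\{0,e-B\}-\eta(v). \]
Averaging over $v$ gives the first inequality. The second is symmetric.
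\end{proof}

Let $K_i$ be the least power of $2$ that is at least $\min\{p,\lambda_i^2\}$. Note $K_{i+1}$ divides $K_i$.

\begin{lem}\label{schedule}
Let $0\le j\le r-2$ and $r\le\log^*p+1$. Suppose each processor has $M$ keys, where $M/Q$ is a power of $2$ and $M/Q\ge4K_j$. Let $B_i=M/(4K_i)$. Then we can perform
\[ Deal(B_{r-2}),\ Deal(B_{r-3}),\ \ldots,\ Deal(B_j) \]
in $r-1-j$ rounds and $O(M\lambda_{r-1})$ time, leaving $M/K_j$ keys per processor.
\end{lem}

\begin{proof}
The divisibility conditions hold because $B_i/Q$ and $K_i/K_{i+1}$ are integers. We have
\[ \log(4K_i)\le3+2\log\lambda_i\le5\lambda_{i+1}, \]
so the first operation takes $O(M\lambda_{r-1})$ time. For $i<r-2$, $Deal(B_i)$ starts with $M/K_{i+1}$ keys per processor. Since $\log^2p\le2p$, we have $K_{i+1}\ge\lambda_{i+1}^2/2$, so this operation takes $O(M/\lambda_{i+1})$ time. For $1\le i\le r-2$ we have $\lambda_i>1$, hence $\lambda_{i-1}=2^{\lambda_i}\ge\frac32\lambda_i$. Therefore $\sum_{i=1}^{r-2}1/\lambda_i\le3$, and the later operations take $O(M)$ time in total.
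\end{proof}

\subsection{Algorithms}
Our algorithms begin by padding the input. Suppose $\#V\ge p$ and $Q\le m$. Let $M$ be the least number of the form $Q2^a$ that is at least $8m$, so $M=\Theta(n/p)$.

To {\em pad for} an integer $\kappa\in[-n,2n]$, create $\#V\cdot M/2-\kappa$ dummy keys smaller than all of $A$, spread as evenly as possible over $V$. This number is nonnegative, and no processor gets more than $M/2+m$ of them. Then fill each processor up to $M$ keys with dummy keys larger than all of $A$. Dummy keys are made distinct by their positions. Padding takes $O(n/p)$ time and no communication. Afterwards,
\begin{equation}\label{pad}
\mbox{the $k^{th}$ smallest member of $A$ has excess }(k-\kappa)/\#V.
\end{equation}

\begin{thm}\label{exact}
Let $n\ge p^3$ and $r\ge2$. On a fully connected $CGM(n,p)$, the Selection Problem can be solved deterministically in $r$ rounds and worst case $O(\frac np\lambda_{r-1})$ time. For the median, this is asymptotically optimal among deterministic comparison-based algorithms with $r$ rounds. The implied constants do not depend on $r$.
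\end{thm}

\begin{proof}
We may assume $r\le\log^*p+1$, since larger $r$ does not decrease $\lambda_{r-1}$. Use the cyclic shifts, so $Q=p$ and $\theta=0$. Since $m\ge p^2$ and $p\le K_0<2p$, we have $M/Q\ge8p\ge4K_0$. Proceed as follows.
\begin{itemize}
\item Pad for $k$.
\item Apply Lemma~\ref{schedule} with $j=0$. This takes $r-1$ rounds and $O(\frac np\lambda_{r-1})$ time, and leaves at most $M/p$ keys per processor.
\item In one round, each processor sends its remaining keys to every processor. Each processor then finds the median $z$ of the at most $M$ keys it receives. This takes $O(n/p)$ time.
\end{itemize}
The final excess of $z$ is $0$. By Lemma~\ref{deal} with $\theta=0$, a positive excess stays positive and a negative excess stays negative. So the initial excess of $z$ was $0$, and by~(\ref{pad}), $z$ is the desired key. Optimality follows from Theorem~\ref{lower}.
\end{proof}

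Each round of this algorithm consists of $p$ cyclic shifts of messages of equal length. Thus the time bound holds on a complete graph with no routing assumption. At the price of $O(1)$ more rounds, we can allow many more processors.

\begin{thm}\label{general}
Fix $w>1$, and let $n\ge p^w$ and $r\ge2$. On a fully connected $CGM(n,p)$, the Selection Problem can be solved deterministically in $r+O(1)$ rounds and worst case $O(\frac np\lambda_{r-1})$ time.
\end{thm}

\begin{proof}
By Theorem~\ref{exact}, we may assume $n<p^3$. We may assume $p$ exceeds a suitable constant depending on $w$, since otherwise every processor can receive the whole input. We may also assume $3\le r\le\log^*p+1$.

Let $d=\lceil3/(w-1)\rceil$. By Bertrand's postulate, there is a prime $q$ with $p^{1/d}\le q\le2p^{1/d}$. Use the pattern of Lemma~\ref{expander} on a set $V$ of $q^d$ virtual processors. Each real processor simulates between $1$ and $2^d$ of these and gives its input to one of them. We have
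\[ Q\le4p^{2(w-1)/3},\qquad \theta\le dp^{-1/d},\qquad K_1=\Theta(\log^2p). \]
Let $B_1=M/(4K_1)$ and $\Delta=\#V\cdot B_1=\Theta(n/\log^2p)$. For large $p$,
\begin{equation}\label{large}
4K_1Q\le m,\qquad \theta M\log^*p<B_1,\qquad\Delta\le n.
\end{equation}
Since $\Delta/p=p^{\Omega(1)}$ and $\log n=O(\log p)$, Theorem~\ref{sort} sorts $\Theta(\Delta)$ evenly distributed keys in $O(1)$ rounds and $O(n/p)$ time.

For an integer $\kappa\in[-n,2n]$, consider the following procedure. Pad for $\kappa$, apply Lemma~\ref{schedule} with $j=1$, sort the $4\Delta$ remaining keys, and broadcast their median $z$. The procedure performs at most $\log^*p$ deals, each with $B\ge B_1$ and $\ell\le M$. By Lemma~\ref{deal} and~(\ref{large}), a key with initial excess at least $B_1$ has final excess at least $B_1-\theta M\log^*p>0$. Symmetrically, a key with initial excess at most $-B_1$ has negative final excess. Hence the initial excess of $z$ lies in $(-B_1,B_1)$.

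Let $x$ be the desired key. Proceed as follows.
\begin{itemize}
\item On two copies of the input, run the procedure for $\kappa=k-\Delta$ and for $\kappa=k+\Delta$ simultaneously, obtaining $z^-$ and $z^+$. This takes $r+O(1)$ rounds and $O(\frac np\lambda_{r-1})$ time. By~(\ref{pad}), $x$ has initial excess $B_1$ in the first run and $-B_1$ in the second. Therefore $z^-<x<z^+$, and fewer than $4\Delta$ members of $A$ lie strictly between $z^-$ and $z^+$.
\item Count the members of $A$ that are at most $z^-$; call this number $S$. Number the members strictly between $z^-$ and $z^+$ by prefix sums, distribute them evenly, and add large dummy keys to make $4\Delta$ keys in all. Sort these, and broadcast the key of rank $k-S$, which is $x$. This takes $O(1)$ rounds and $O(n/p)$ time. \qedhere
\end{itemize}
\end{proof}

\begin{cor}\label{logstar}
Fix $w>1$, and let $n\ge p^w$. On a fully connected $CGM(n,p)$, the Selection Problem can be solved deterministically in worst case $\Theta(n/p)$ time with $\log^*p+O(1)$ rounds. Every deterministic comparison-based algorithm that finds the median in worst case $O(n/p)$ time needs $\log^*p-O(1)$ rounds.
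\end{cor}

\begin{proof}
For the first assertion, take $r=\log^*p+1$ in Theorem~\ref{general}. For the second, Theorem~\ref{lower} gives $\lambda_{r-1}\le C$ for a constant $C$, so $\log^*p\le r-1+\log^*C$.
\end{proof}

\section{Expected-optimal selection on any network}
We return to the setting of~\cite{Boxer}: the network is any connected graph, and $n\ge p^w$ for a fixed $w>2$. We communicate only by the operations of Theorem~\ref{gather}. As before, we may assume $p$ is large.

We call the keys still under consideration {\em live}. We write $N$ for their number and $k$ for the rank of the desired key among them. After keys are discarded, a gather and a broadcast update $N$ and $k$ in $O(p)$ time. Once $N=O(n/p)$, we finish in $O(n/p)$ time by gathering the live keys, selecting sequentially, and broadcasting the result.

\subsection{A deterministic fallback}
We combine regular sampling~\cite{Tiskin} with Plaxton's idea~\cite{PlaxtonThesis} of block-sorting once and reusing the blocks.

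\begin{thm}\label{fallback}
Fix $w>2$, let $\gamma=\min\{1,(w-2)/3\}$, and let $n\ge p^w$. Let $s\ge2$ be an integer with $\log p\le s\le p^\gamma$. On a $CGM(n,p)$ with any connected network, the Selection Problem can be solved deterministically in $O(\frac np\log s)$ time and $O(\log p/\log s)$ rounds. On a linear array with $n/p$ keys per processor, every deterministic comparison-based algorithm that finds the median in this time needs $\Omega(\log p/\log s)$ rounds.
\end{thm}

\begin{proof}
The last assertion follows from Theorem~\ref{array}. For the first, each processor block-sorts its keys with block size $\lceil m/s^2\rceil$, in $O(m\log s)$ time. For each of its at most $s^2$ blocks, it maintains the live keys, their number, and their maximum. While $N>n/p$, we do the following, with $E=N/s\ge1$.
\begin{itemize}
\item Each processor $P_j$ divides its $n_j$ live keys into ordered {\em pieces} of size at most $n_j/s+1$. If $n_j\ge m/s$, it uses the nonempty live parts of its blocks. If $0<n_j<m/s$, it block-sorts a copy of its live keys with block size $\lceil n_j/s\rceil$. This takes $O(s^2+\frac ms\log s)$ time.
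\item The size and maximum of every piece are gathered to $P_1$, which sorts the maxima. This takes $O(ps^2\log p)$ time. Let $\omega(y)$ be the total size of the pieces with maximum at most $y$, and let $\mathrm{rank}(y)$ be the number of live keys that are at most $y$. In each processor, $y$ splits at most one piece, so
\[ \omega(y)\le\mathrm{rank}(y)\le\omega(y)+E. \]
\item $P_1$ finds the least maximum $\beta$ with $\omega(\beta)\ge k$, and the greatest maximum $\alpha$ with $\omega(\alpha)<k-E$, taking $\alpha=-\infty$ if there is none. Each jump of $\omega$ is at most $E+1$, so
\[ k-2E-1\le\mathrm{rank}(\alpha)<k\le\mathrm{rank}(\beta)\le k+2E. \]
\item $P_1$ broadcasts $\alpha$ and $\beta$, and all keys outside $(\alpha,\beta]$ are discarded. A processor need only examine its block maxima and scan two blocks, which takes $O(s^2+m/s^2)$ time.
\end{itemize}
One performance of the loop leaves at most $4E+1\le5N/s\le N/\sqrt s$ live keys, since $s\ge\log p\ge25$ for large $p$. So there are $O(\log p/\log s)$ performances, of $O(1)$ rounds each. Their total time is
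\[ O\Big(\frac ms\log p+ps^2\log^2p\Big)=O(n/p), \]
because $s\ge\log p$ and $1+2\gamma<w-1$.
\end{proof}

\subsection{Algorithm}
Boxer obtains an interval likely to contain the desired key from the distribution of the keys. We obtain it from a random sample, following Floyd and Rivest~\cite{FR}. We assume a processor can draw a random word in constant time.

\begin{thm}\label{expected}
Fix $w>2$, and let $n\ge p^w$ and $p\ge4$. On a $CGM(n,p)$ with any connected network, there is a randomized comparison-based algorithm for the Selection Problem that is always correct and that, on every input, uses
\begin{itemize}
\item expected $\Theta(n/p)$ time and expected $O(1)$ rounds;
\item worst case $O(\frac np\log\log p)$ time and worst case $O(\log p/\log\log p)$ rounds.
\end{itemize}
On a linear array with $n/p$ keys per processor, every always-correct comparison-based algorithm for the median has worst case time $\Omega(\frac np\log\log p)$. If it attains this time, it needs $\Omega(\log p/\log\log p)$ rounds in the worst case.
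\end{thm}

\begin{proof}
The lower bounds follow from Theorems~\ref{plaxton} and~\ref{array} after fixing the random choices.

Suppose $N>n/p\ge p$. Let $g=p^{3/4}\ge2$, and let $\rho$ be the power of $1/2$ with $p/(2N)<\rho\le p/N$. A {\em trial} consists of the following steps.
\begin{itemize}
\item Put each live key into a sample independently with probability $\rho$, and count the sample. If it has more than $2p$ keys, the trial fails. Otherwise, gather it to $P_1$.
\item $P_1$ finds and broadcasts the sample keys $\alpha$ and $\beta$ of ranks $a=\lfloor\rho k-g\rfloor$ and $b=\lceil\rho k+g\rceil$. A rank less than $1$ yields $-\infty$, and a rank greater than the sample size yields $+\infty$.
\item Count the live keys that are at most $\alpha$, and those in $(\alpha,\beta]$. The trial succeeds if $(\alpha,\beta]$ contains the desired key and at most $10Np^{-1/4}$ live keys. In that case, discard the keys outside $(\alpha,\beta]$.
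\end{itemize}
A trial takes $O(n/p)$ time and $O(1)$ rounds.

Let $S(j)$ be the number of sampled keys among the $j$ smallest live keys. It has mean $\rho j$ and variance at most $p$. Let $J=\lceil2g/\rho\rceil$. By Chebyshev's Inequality, with probability at least $1-20p^{-1/2}$ we have $|S(j)-\rho j|\le g/2$ for all those
\[ j\in\{k-J,\ k-1,\ k,\ k+J,\ N\} \]
that lie in $[0,N]$. Suppose this occurs. Then $S(N)\le2p$. Also $S(k-1)\ge a$ and $S(k)<b$, so the desired key lies in $(\alpha,\beta]$. If $k-J\ge0$, then $S(k-J)\le\rho k-\frac32g<a$, so $\alpha$ has rank greater than $k-J$ among the live keys. If $k+J\le N$, then $S(k+J)\ge\rho k+\frac32g\ge b$, so $\beta$ has rank at most $k+J$. In all cases, the number of live keys in $(\alpha,\beta]$ is at most
\[ 2J\le8Np^{-1/4}+2\le10Np^{-1/4}, \]
so the trial succeeds.

The algorithm performs trials until $N\le n/p$ or four trials have succeeded. Then $N\le10^4n/p$, and it finishes by gathering. If a trial fails, it instead applies Theorem~\ref{fallback} to the original input with $s=\lceil\log p\rceil$. This gives the worst case bounds. The fallback is used with probability at most $80p^{-1/2}$, so it contributes $O(n/p)$ to the expected time and $O(1)$ to the expected number of rounds.
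\end{proof}

\section{Further remarks}
We have removed the assumption of uniformly distributed keys from Boxer's theorem and have found what this costs in communication. For deterministic comparison-based selection, optimal time requires $\log^*p\pm O(1)$ rounds on a fully connected machine with $n\ge p^w$, $w>1$. It requires $\Theta(\log p/\log\log p)$ rounds on a linear array with $w>2$. By Theorem~\ref{plaxton}, the worst case time $\Theta(n/p)$ of Corollary~\ref{logstar} cannot be extended to all networks.

For $p^w\le n<p^3$, Theorems~\ref{lower} and~\ref{general} differ by an additive constant in the number of rounds, which we have not determined. Our lower bounds do not apply to algorithms that inspect the binary representations of keys.

\begin{thebibliography}{99}
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, Simple constructions of almost $k$-wise independent random variables, {\em Random Structures and Algorithms} 3 (1992), 289--304.

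\bibitem{Blum} M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, and R.E. Tarjan, Time bounds for selection, {\em Journal of Computer and System Sciences} 7 (1973), 448--461.

\bibitem{BGLY} A. Borodin, L.J. Guibas, N.A. Lynch, and A.C. Yao, Efficient searching using partial ordering, {\em Information Processing Letters} 12 (1981), 71--75.

\bibitem{Boxer} L. Boxer, Coarse grained parallel selection, arXiv:1712.00870.

\bibitem{BM04} L. Boxer and R. Miller, Coarse grained gather and scatter operations with applications, {\em Journal of Parallel and Distributed Computing} 64 (2004), 1297--1310.

\bibitem{BCR} G.S. Brodal, S. Chaudhuri, and J. Radhakrishnan, The randomized complexity of maintaining the minimum, {\em Nordic Journal of Computing} 3 (1996), 337--351.

\bibitem{Chan} T.M. Chan, Comparison-based time-space lower bounds for selection, {\em ACM Transactions on Algorithms} 6 (2) (2010).

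\bibitem{DFR96} F. Dehne, A. Fabri, and A. Rau-Chaplin, Scalable parallel computational geometry for coarse grained multicomputers, {\em International Journal of Computational Geometry and Applications} 6 (1996), 379--400.

\bibitem{FR} R.W. Floyd and R.L. Rivest, Expected time bounds for selection, {\em Communications of the ACM} 18 (1975), 165--172.

\bibitem{FIM} A. Fujiwara, M. Inoue, and T. Masuzawa, Parallel selection algorithms for CGM and BSP models with application to sorting, {\em IPSJ Journal} 41 (2000), 1500--1508.

\bibitem{GS} A.V. Gerbessiotis and C.J. Siniolakis, Deterministic sorting and randomized median finding on the BSP model, {\em Proc. 8th ACM Symposium on Parallel Algorithms and Architectures} (1996), 223--232.

\bibitem{Goodrich} M.T. Goodrich, Communication-efficient parallel sorting, {\em SIAM Journal on Computing} 29 (1999), 416--432.

\bibitem{Leighton} T. Leighton, Tight bounds on the complexity of parallel sorting, {\em IEEE Transactions on Computers} C-34 (1985), 344--354.

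\bibitem{Nowicki} K. Nowicki, Parallel multiple selection by regular sampling, arXiv:1611.05549.

\bibitem{Plaxton} C.G. Plaxton, On the network complexity of selection, {\em Proc. 30th IEEE Symposium on Foundations of Computer Science} (1989), 396--401.

\bibitem{PlaxtonThesis} C.G. Plaxton, {\em Efficient Computation on Sparse Interconnection Networks}, Ph.D. thesis, Report STAN-CS-89-1283, Stanford University, 1989.

\bibitem{RVW} O. Reingold, S. Vadhan, and A. Wigderson, Entropy waves, the zig-zag graph product, and new constant-degree expanders, {\em Annals of Mathematics} 155 (2002), 157--187.

\bibitem{SS99} E.L.G. Saukas and S.W. Song, A note on parallel selection on coarse-grained multicomputers, {\em Algorithmica} 24 (1999), 371--380.

\bibitem{Tiskin} A. Tiskin, Parallel selection by regular sampling, {\em Euro-Par 2010}, Lecture Notes in Computer Science 6272, 393--399.
\end{thebibliography}

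\end{document}
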